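# A SHORT PROOF OF THE BERTSIMAS–VAN RYZIN HEAVY TRAFFIC LOWER BOUNDS FOR DYNAMIC VEHICLE ROUTING

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the two heavy traffic lower bounds of Bertsimas and van Ryzin on the mean system time in dynamic vehicle routing, with their constant $\gamma=2/(3\sqrt\pi)$. Demands have a continuous positive density on a compact planar region and arrive in a renewal stream. As the load tends to one, the arrival rate stays away from zero and the interarrival coefficient of variation stays bounded. The proof charges each short leg of a route to the older of its two endpoints and adds up the charges by Wald's argument. It uses no limit theorem from queueing theory. It applies to all non-anticipating policies, so the original restrictions on decision epochs, idling and smoothness of waiting times are not needed.

DYNAMIC TRAVELING REPAIRMAN PROBLEM; RENEWAL ARRIVALS; LOWER BOUNDS; HEAVY TRAFFIC

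AMS SUBJECT CLASSIFICATION: PRIMARY 60D05; SECONDARY 60K25, 60K30

## 1. Introduction

A fleet that serves requests as they appear must divide its time between working and driving. When the work alone almost fills the day, little time is left for driving, and consecutive stops must be close together. Close stops are available only if many requests are kept waiting. The lower bounds studied here measure how much waiting this forces, whatever the dispatcher does.

**1.1. *The dynamic traveling repairman problem (DTRP).*** In the DTRP, $m$ vehicles of speed $v$ serve demands that arrive at rate $\lambda$ at random points of a region $\mathcal A$. On-site work takes up a fraction $\rho$ of the fleet's time. The cost of a policy is the mean time $T$ from the arrival of a demand to the end of its service.

Bertsimas and van Ryzin treated uniform locations and Poisson arrivals in [4] and [5]. The main theorems of their paper [6] (Theorems 1 and 2 there) allow renewal arrivals and a Lipschitz location density $f$ bounded away from zero. They state that, as $\rho\to1$,

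$$
T\ \ge\ (1-o(1))\,\gamma^2\,\frac{\lambda\,\Xi}{m^2v^2(1-\rho)^2},\qquad \gamma=\frac{2}{3\sqrt\pi}. \tag{1}
$$

Here $\Xi=(\int f^{1/2})^2$ if the mean wait must be the same at all locations, and $\Xi=(\int f^{2/3})^3$ if it may vary. The policies are required to satisfy three regularity properties, called P1–P3 in [6].

The proof in [6] estimates the distance from a departing demand to its nearest waiting neighbor. It attaches a queue to each small disc and thins the arrival process. It then applies a heavy traffic theorem of Bertsimas and Nakazato [3] to compare the number left behind by a departure with the time average. A neighborhood of the depot is treated separately, and a convex program identifies the best spatial distribution of the backlog.

The earlier argument of [4] is more elementary. It counts the demands that a tagged demand finds on arrival, together with those that arrive while it waits. However, it is confined to the uniform Poisson case and gives only half of (1). Recently Cachon, Cetin and Yu [7] obtained lower bounds of the correct order from the area of a tube around the vehicle's path. They allow service at a distance, but assume one vehicle and uniform Poisson demand, and they do not aim at the constant.

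Later work, for example [9], quotes (1) with the larger constant $\beta/\sqrt2$ in place of $\gamma$, where $\beta$ is the planar traveling salesman constant. That improvement is attributed to Xu's thesis [11]. We have not examined its proof, and we neither use nor establish it.

**1.2. *Overview and contribution of this paper.*** We prove both cases of (1) by counting pairs of demands. In outline, for uniform Poisson demand on a region of area $A$, the argument runs as follows.

A leg of a route joins two demands that were in the system together, so the younger one arrived during the stay of the older one. On average, at most $\lambda T\pi z^2/A$ demands arrive within distance $z$ of a given demand during its stay. Different legs are different pairs. Hence the fraction of legs shorter than $z$ is at most $\lambda T\pi z^2/A$, and the mean leg length is at least

$$
\int_0^\infty\Big(1-\frac{\lambda T\pi z^2}{A}\Big)^+dz=\gamma\sqrt{\frac{A}{\lambda T}}.
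$$

The fleet can afford only $mv(1-\rho)/\lambda$ units of travel per demand, and (1) follows.

Counting a pair only from its older end recovers the factor of two lost in [4]. It also means that we count only *future* arrivals, whose locations the policy cannot have influenced. We therefore need no information about how the waiting demands are distributed in space. To handle a general density we let the radius depend on the location, and the two cases of (1) correspond to two choices of radius.

Several ingredients have precedents. Assigning a pair to its earlier member is a familiar device in linear programming bounds for dynamic matching [2], [8], and related counts give waiting time bounds for barter exchange [1]. The removal rule in Section 6 of [6], which deletes the older of two nearby points, also points toward it. Lemma 1 below is the stability condition used in [4]–[6]. Lemma 2 is Wald's argument with the truncation used in the elementary renewal theorem [10]. The contribution here is to combine these into a direct proof of (1).

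Section 2 sets out the model, and Section 3 contains the whole proof. Section 4 gives the same result in higher dimensions. We do not revisit the upper bounds or the capacitated model of [6].

## 2. Notation and definitions

**2.1. *Problem definition.*** We assume the following.

1. The region $\mathcal A\subset\mathbb R^2$ is compact. The locations $X_1,X_2,\dots$ are i.i.d. with a density $f$ that is continuous and strictly positive on $\mathcal A$.
2. The arrival times are $0\le a_1\le a_2\le\cdots$, with $E[a_1]<\infty$. The interarrival times $\xi_i=a_{i+1}-a_i$ are i.i.d. with mean $1/\lambda$ and finite squared coefficient of variation $c_a^2$.
3. The on-site service times $s_i$ are i.i.d. with mean $\bar s$ and finite second moment, and $\rho=\lambda\bar s/m<1$.
4. The variable $a_1$ and the sequences $(X_i)$, $(\xi_i)$, $(s_i)$ are independent of each other and of any randomization used by the policy.

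Each of the $m$ vehicles moves at speed at most $v$ and serves one demand at a time, at its location and without interruption. The system starts empty; the remark after Lemma 3 covers other initial states.

Let $\mathcal F_l$ be the $\sigma$-field generated by $a_1,\dots,a_l$, by $X_1,\dots,X_{l-1}$, by all service times, and by the policy's randomization. A *policy* is any non-anticipating rule: for every $l$, the behavior of the vehicles during $[0,a_l)$ is determined by $\mathcal F_l$. This includes all the policies considered in [6]. Note that $X_l$, $\xi_l$ and $\mathcal F_l$ are independent.

Let $D_i$ be the time at which demand $i$ is completed. Its system time is $T_i=D_i-a_i$ and its waiting time is $W_i=T_i-s_i$. The *successor* of $i$ is the next demand served by the same vehicle. The *gap* $g_i$ is the time from $D_i$ to the start of that service, with $g_i=\infty$ if there is no successor.

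We write

$$
E_n[Y_i]=\frac1n\sum_{i=1}^nE[Y_i]
$$

for the expectation over a demand chosen at random from the first $n$. The mean system time is

$$
T=\limsup_{n\to\infty}E_n[T_i].
$$

This is the steady-state mean whenever $E[T_i]$ converges. Since we seek lower bounds, we consider only policies with $T<\infty$. The travel allowance per demand is

$$
\Delta=v\Big(\frac m\lambda-\bar s\Big)=\frac{mv(1-\rho)}{\lambda}.
$$

In the limit $\rho\to1$ we keep $\mathcal A,f,m,v$ fixed. The interarrival and service distributions may both vary, provided that $\lambda$ stays bounded away from zero and $c_a^2$ stays bounded. This covers lengthening the services for a fixed arrival process, and also speeding up the arrival process for a fixed service distribution. In this limit $\Delta\to0$.

**2.2. *Spatially biased and unbiased policies.***

*Definition 1.* A policy is *spatially unbiased* if there is a number $W$ such that

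$$
E_n[W_i\,1\{X_i\in\mathcal S\}]\to W\int_{\mathcal S}f(x)\,dx\qquad\text{for every Borel set }\mathcal S\subseteq\mathcal A.
$$

Otherwise it is *spatially biased*.

Since $s_i$ is independent of $X_i$, an unbiased policy has $T=W+\bar s$ and

$$
E_n[T_i\,w(X_i)]\to T\int_{\mathcal A}w(x)f(x)\,dx \tag{2}
$$

for every bounded Borel function $w$. Indeed, (2) holds for simple functions by linearity and extends by uniform approximation.

We write $T_U^*$ for the infimum of $T$ over unbiased policies, and $T^*$ for its infimum over all policies.

## 3. Heavy traffic lower bounds

We first bound the time available for gaps and the number of arrivals during a demand's stay. We then connect the two by the charging argument, and finally choose the radius.

**3.1. *Preliminary lemmas and bounds.***

**3.1.1. *Two counting lemmas.*** The first lemma says that the gaps must fit into the time left over from service.

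**Lemma 1.** *For every $\tau>0$,*

$$
\limsup_{n\to\infty}E_n[v\min\{g_i,\tau\}]\le\Delta .
$$

*Proof.* Give demand $i$ the half-open time interval that begins when its service begins and has length $u_i=s_i+\min\{g_i,\tau\}$. Intervals belonging to the same vehicle are disjoint. If $i\le n$ and $T_i\le\sqrt n$, the interval of $i$ lies in $[0,a_n+\sqrt n+\tau]$. Hence

$$
E_n[u_i\,1\{T_i\le\sqrt n\}]\le\frac{m(E[a_n]+\sqrt n+\tau)}{n}\to\frac m\lambda .
$$

The other demands are negligible, because the Cauchy–Schwarz and Markov inequalities give

$$
\big(E_n[u_i\,1\{T_i>\sqrt n\}]\big)^2\le E[(s_1+\tau)^2]\,\frac{E_n[T_i]}{\sqrt n}\to0 .
$$

Thus $\limsup_n E_n[u_i]\le m/\lambda$. Subtract $\bar s$ and multiply by $v$. ∎

The second lemma counts arrivals during the stay of a demand, extended by $\tau$. For $M>0$ put $\lambda_M=1/E[\min\{\xi_1,M\}]$.

**Lemma 2.** *Let $\tau,M>0$, let $K\ge0$ be a Borel function on $\mathcal A\times\mathcal A$, and let $\bar K(x)=\int_{\mathcal A}K(x,y)f(y)\,dy$. Then for every $k$,*

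$$
E\Big[\sum_{l>k}1\{a_l<D_k+\tau\}\,K(X_k,X_l)\Big]\le\lambda_M\,E\big[(T_k+\tau+M)\,\bar K(X_k)\big].
$$

*Proof.* For $l>k$ let $J_l=1\{a_l<D_k+\tau\}$. This indicator records whether $k$ is unfinished at time $a_l-\tau$, so both $J_l$ and $X_k$ are $\mathcal F_l$-measurable. By the independence of $X_l$, $\xi_l$ and $\mathcal F_l$,

$$
E[J_lK(X_k,X_l)]=E[J_l\bar K(X_k)]=\lambda_M\,E\big[J_l\min\{\xi_l,M\}\,\bar K(X_k)\big].
$$

The intervals $[a_l,a_l+\min\{\xi_l,M\})$ with $l>k$ and $J_l=1$ are disjoint and lie in $[a_k,D_k+\tau+M]$. Therefore $\sum_{l>k}J_l\min\{\xi_l,M\}\le T_k+\tau+M$, and summing over $l$ finishes the proof. ∎

**3.1.2. *The charging argument.*** Think of $r(x)$ as a target length for a leg that starts at $x$. The next lemma shows that any saving on these targets must be paid for with waiting time. The parameter $\theta$, which will be close to 1, absorbs the local variation of $r$ and $f$.

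**Lemma 3.** *Let $\theta>1$ and $\tau,M>0$. Let $r:\mathcal A\to(0,v\tau]$ be continuous, and suppose that*

$$
r(y)\le\theta r(x)\quad\text{and}\quad f(y)\le\theta f(x)\qquad\text{whenever }x,y\in\mathcal A,\ \|x-y\|\le\theta v\tau. \tag{3}
$$

*Then every policy satisfies*

$$
\int_{\mathcal A}r(x)f(x)\,dx\le\Delta+\frac\pi3\,\theta^4\lambda_M\limsup_{n\to\infty}E_n\big[(T_i+\tau+M)f(X_i)r(X_i)^3\big]. \tag{4}
$$

*Proof.* Since $r\le v\tau$,

$$
r(X_i)\le v\min\{g_i,\tau\}+(r(X_i)-vg_i)^+. \tag{5}
$$

Lemma 1 controls the first term. To control the second, set

$$
K(x,y)=(\theta r(x)-\|x-y\|)^+ .
$$

Suppose that $vg_i<r(X_i)$, so that $g_i<\tau$. Let $j$ be the successor of $i$, and put $k=\min\{i,j\}$ and $l=\max\{i,j\}$. We have $a_j\le D_i+g_i<D_i+\tau$ and $a_i\le D_i\le D_j$. So, whichever of $i$ and $j$ is the older,

$$
a_l<D_k+\tau .
$$

The vehicle moves from $X_i$ to $X_j$ during the gap, so $\|X_i-X_j\|\le vg_i<v\tau$. By (3), $r(X_i)\le\theta r(X_k)$, and therefore

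$$
r(X_i)-vg_i\le K(X_k,X_l).
$$

Different demands $i$ give different pairs $(k,l)$, since two demands cannot each be the successor of the other. Also $k\le i$. Consequently, on every sample path,

$$
\sum_{i=1}^n(r(X_i)-vg_i)^+\le\sum_{k=1}^n\sum_{l>k}1\{a_l<D_k+\tau\}\,K(X_k,X_l). \tag{6}
$$

The graph of $K(x,\cdot)$ over the plane is a cone whose height and radius both equal $\theta r(x)$. By (3), $f\le\theta f(x)$ at the points of $\mathcal A$ in its base. Hence

$$
\bar K(x)\le\theta f(x)\cdot\frac\pi3\,(\theta r(x))^3. \tag{7}
$$

Apply $E_n$ to (5). Bound the last term by (6), Lemma 2 and (7). Letting $n\to\infty$ and using Lemma 1 gives (4). ∎

*Remark.* Suppose the system starts with a backlog of finite expected size, as it does when a stable policy is started in steady state. Assume the initial state is independent of all the $X_l$, $\xi_l$ and $s_l$, and include it in every $\mathcal F_l$. Each backlog demand is the successor of at most one demand, so the right side of (6) grows by at most $v\tau$ times the size of the backlog. This disappears on division by $n$, and nothing else changes.

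**3.1.3. *A generic lower bound.*** We now fix the shape of $r$ and choose its scale.

**Lemma 4.** *Let $h$ be continuous and positive on $\mathcal A$, and put $I=\int_{\mathcal A}hf$ and $\kappa=\int_{\mathcal A}h^3f^2$. Let $T_h^*$ be the infimum of $T$ over the policies for which*

$$
\limsup_{n\to\infty}E_n[T_i\,f(X_i)h(X_i)^3]\le\kappa T. \tag{8}
$$

*Then, with $\gamma=2/(3\sqrt\pi)$,*

$$
\liminf_{\rho\to1}\frac{T_h^*(1-\rho)^2}{\lambda}\ge\frac{\gamma^2I^3}{\kappa\,m^2v^2}.
$$

*Proof.* Fix $\theta>1$ and choose, independently of the policy,

$$
\varepsilon=\frac{3\Delta}{2I},\qquad r=\varepsilon h,\qquad\tau=\frac{\varepsilon\max h}{v},\qquad M=\frac1{\lambda(1-\rho)}.
$$

As $\rho\to1$ we have $\tau\to0$. Since $\log h$ and $\log f$ are uniformly continuous on $\mathcal A$, condition (3) eventually holds. Then (4), (8) and $E[f(X_i)h(X_i)^3]=\kappa$ give

$$
\tfrac32\Delta\le\Delta+\frac\pi3\,\theta^4\lambda_M\,\varepsilon^3\kappa\,(T+\tau+M).
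$$

Substituting for $\varepsilon$ and taking the infimum over policies, we obtain

$$
T_h^*+\tau+M\ge\frac{\gamma^2I^3}{\kappa\,\theta^4\lambda_M\Delta^2}. \tag{9}
$$

Multiply (9) by $(1-\rho)^2/\lambda=\lambda\Delta^2/(m^2v^2)$. The contribution of $\tau+M$ tends to zero. Moreover $\min\{\xi,M\}\ge\xi-\xi^2/M$, so

$$
\frac{\lambda}{\lambda_M}\ge1-(1+c_a^2)(1-\rho)\to1 .
$$

Let $\rho\to1$ and then $\theta\downarrow1$. ∎

**3.2. *The lower bound for spatially unbiased policies.***

**Theorem 1.** *Under the assumptions of Section 2.1, with $\gamma=2/(3\sqrt\pi)$,*

$$
\liminf_{\rho\to1}\frac{T_U^*(1-\rho)^2}{\lambda}\ge\gamma^2\,\frac{\big[\int_{\mathcal A}f^{1/2}(x)\,dx\big]^2}{m^2v^2}.
$$

*Proof.* Take $h=f^{-1/2}$ in Lemma 4. Then $I=\kappa=\int_{\mathcal A}f^{1/2}$. Every unbiased policy satisfies (8), by (2) with $w=fh^3$. ∎

**3.3. *The lower bound for spatially biased policies.*** The second bound holds for all policies, and in particular for biased ones.

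**Theorem 2.** *Under the assumptions of Section 2.1, with $\gamma=2/(3\sqrt\pi)$,*

$$
\liminf_{\rho\to1}\frac{T^*(1-\rho)^2}{\lambda}\ge\gamma^2\,\frac{\big[\int_{\mathcal A}f^{2/3}(x)\,dx\big]^3}{m^2v^2}.
$$

*Proof.* Take $h=f^{-1/3}$ in Lemma 4. Then $I=\int_{\mathcal A}f^{2/3}$, $fh^3=1$ and $\kappa=1$. Every policy satisfies (8), by the definition of $T$. ∎

*Remark.* These results contain Theorems 1 and 2 of [6], where $\lambda$ is written on the right-hand side and the infima are over smaller classes of policies. The choice $h=f^{-1/3}$ takes the place of the convex program in [6]. It puts the same price on waiting at every location, so a policy gains nothing in (4) by moving delay from one place to another.

## 4. Extension to higher dimensions

Let $c_d$ be the volume of the unit ball in $\mathbb R^d$, and put

$$
\gamma_d=\frac d{d+1}\,c_d^{-1/d}.
$$

**Theorem 3.** *Let $d\ge2$, and make the assumptions of Section 2.1 with $\mathcal A\subset\mathbb R^d$. Then*

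$$
\liminf_{\rho\to1}\frac{T_U^*(1-\rho)^d}{\lambda^{d-1}}\ge\gamma_d^d\,\frac{\big[\int_{\mathcal A}f^{(d-1)/d}\big]^d}{m^dv^d},
\qquad
\liminf_{\rho\to1}\frac{T^*(1-\rho)^d}{\lambda^{d-1}}\ge\gamma_d^d\,\frac{\big[\int_{\mathcal A}f^{d/(d+1)}\big]^{d+1}}{m^dv^d}.
$$

*Proof.* The dimension enters Lemmas 1–3 only through (7). Since $\int_{\mathbb R^d}(t-\|y\|)^+dy=c_dt^{d+1}/(d+1)$, inequality (4) holds with $c_d\theta^{d+2}/(d+1)$ in place of $\pi\theta^4/3$ and $r^{d+1}$ in place of $r^3$.

In Lemma 4, replace $h^3$ by $h^{d+1}$ in both $\kappa$ and (8), and take $\varepsilon=(d+1)\Delta/(dI)$. Then (9) becomes

$$
T_h^*+\tau+M\ge\frac{\gamma_d^d\,I^{d+1}}{\kappa\,\theta^{d+2}\lambda_M\Delta^d}.
$$

Multiply by $(1-\rho)^d/\lambda^{d-1}=\lambda\Delta^d/(mv)^d$ and pass to the limit as before.

The choice $h=f^{-1/d}$ gives $I=\kappa=\int f^{(d-1)/d}$, and the first bound follows by (2). The choice $h=f^{-1/(d+1)}$ gives $I=\int f^{d/(d+1)}$ and $fh^{d+1}=\kappa=1$, which yields the second. ∎

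The constants stated in Theorems 9 and 10 of [6] equal $\gamma_d$ times a factor less than one, so those bounds follow as well.

## 5. Conclusions

The lower bounds of [6] rest on three facts. Gaps must fit into the time not spent in service. Each short gap uses up a different pair of demands that are close in space and time. The supply of such pairs is limited by the time that their older members spend in the system.

The count ignores the requirement that the chosen pairs link up into routes. As the discussion in Section 6 of [6] also indicates, that requirement is the natural place to look for a larger constant.
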